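\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\dist}{\operatorname{dist}}

\title{Most averaged mappings have only trivial factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Compositions of averaged mappings are averaged; we ask in which ways a given averaged mapping is such a composition. On a separable Hilbert space of dimension at least two, we show that most averaged mappings, in the sense of Baire category, have no factorizations other than those given by the resolvent identity and translations. For $\alpha>1/2$, most $\alpha$-averaged mappings of $\R^d$ cannot be split into factors with smaller constants even in $\R^{2d-1}$, and this dimension is optimal. The same holds among gradient steps of smooth convex functions. We also obtain that most firmly nonexpansive mappings are acyclic in the sense of Asplund.
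\end{abstract}

\section{Introduction}

A self-mapping of a Hilbert space $X$ is {\it $\alpha$-averaged}, where $\alpha\in(0,1)$, if it has the form
$$T_\alpha:=(1-\alpha)id_X+\alpha T$$
with $T$ nonexpansive. The notion comes from \cite{BaiBruRei78} and owes much of its usefulness to its stability under composition. By a result of Ogura and Yamada \cite{OguYam02}, an $\alpha$-averaged and a $\beta$-averaged mapping compose to an averaged mapping with constant
$$\alpha\star\beta=\frac{\alpha+\beta-2\alpha\beta}{1-\alpha\beta}.$$

A good deal is known about what the factors say about the composition. Huang, Ryu and Yin \cite{HuaRyuYin20} proved that the above constant is tight, and Song and Wang \cite{SonWan25} gave lower bounds for the best constant of a composition. Bauschke and Moursi \cite{BauMou20} showed that the existence of approximate fixed points passes from averaged factors to their composition, which had earlier been known for firmly nonexpansive (that is, $(1/2)$-averaged) factors. Sipo\c s \cite{Sip20} turned their argument into a rate of asymptotic regularity, by a recursion along $\star$.

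The opposite direction does not seem to have been studied. What are the factorizations of a given averaged mapping? In particular, can it be broken into factors with smaller constants, for instance into firmly nonexpansive ones? One family of factorizations is always available. If $\gamma<\min(\alpha,1-\alpha)$ is positive, then $T_\gamma$ is a bijection and
$$T_\alpha=(T_\alpha\circ T_\gamma^{-1})\circ T_\gamma$$
with both factors averaged; this is a form of the resolvent identity. One may repeat this, and one may insert a translation and its inverse between two factors. We regard all such factorizations as trivial. Familiar mappings have many others. The projection onto a closed convex set is unchanged if it is preceded by the projection onto a parallel set, and for $\kappa\in(0,1)$ the mapping $-\kappa\, id$ of the plane is a power of a firmly nonexpansive linear mapping.

We prove that these examples are exceptional. If $X$ is separable and $\dim X\geq2$, then for a dense $G_\delta$ set of nonexpansive mappings $T$, {\it every factorization of every $T_\alpha$ into averaged mappings is trivial}. For these $T$ we also determine exactly which constants the factors can have when they are allowed to act on $X\oplus\R^N$ with $N<\dim X$. If $\alpha\geq1/2$, one of the constants has to be at least $\alpha$, however many factors are used. Both statements also hold for most gradient steps of convex functions with Lipschitz gradient.

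The closest earlier results concern sums. Simplicial polytopes of dimension at least three have only trivial Minkowski summands, because a triangle is determined up to homothety by the directions of its sides (see Shephard \cite{She63}). Johansen \cite{Joh74} and Bronshtein \cite{Bro78} used piecewise affine functions to show that extremal convex functions are dense. We borrow the triangle argument from this circle of ideas, and we obtain in return that extremality is typical even among convex functions with a $1$-Lipschitz gradient. Asplund \cite{Asp70} decomposed monotone operators into a subdifferential and an {\it acyclic} part, and Borwein and Wiersma \cite{BorWie07} found an explicit nonlinear acyclic operator in the plane. We show that most firmly nonexpansive mappings are acyclic. Other generic properties of resolvents may be found in \cite{Wan13}.

The dimension $2d$ has a precedent as well. Alexander \cite{Ale85} showed that every nonexpansive mapping of $\R^d$ can be reached by a motion in $\R^{2d}$ along which no distance increases. Belk and Connelly \cite{BelCon07} and Cheng, Tan and Zheng \cite{CheTanZhe11} showed that $\R^{2d-1}$ does not always suffice. Their example reverses some segments without shortening them, so it is not averaged and does not decide our question.

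Our argument starts from Lemma~\ref{l-sub}, which says that the displacement of a factor is controlled by the cocoercive operator associated to the composition. In Proposition~\ref{p-explicit} we construct operators that control nothing but their own multiples, up to constants, using a convex function with creases along a dense family of lines. Theorem~\ref{t-generic} shows that this behaviour is typical. We deduce the form of the factors in Theorem~\ref{t-factor} and, with the Borsuk--Ulam theorem, their possible constants in Theorem~\ref{t-dim}. A discrete version of Alexander's motion (Proposition~\ref{p-double}) shows that the bound on the dimension is sharp. The conclusions are collected in Theorem~\ref{t-main}.

\section{Main results}

All Hilbert spaces are real, and throughout this section $X$ is a separable Hilbert space with $\dim X\geq2$. When a pair of points $(x,y)$ is understood, we write $\Delta x:=x-y$ and, for a mapping $F$, $\Delta F:=Fx-Fy$.

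A mapping $W$ is {\it cocoercive} if there is a $\beta>0$ with $\langle\Delta x,\Delta W\rangle\geq\beta\|\Delta W\|^2$ for all pairs, and {\it firmly nonexpansive} if one can take $\beta=1$. A mapping $R$ is nonexpansive if and only if $(id-R)/2$ is firmly nonexpansive. Hence $R$ is $\beta$-averaged if and only if, for all pairs,
\begin{equation}\label{av1}
\|\Delta x-\Delta R\|^2\leq2\beta\langle\Delta x,\Delta x-\Delta R\rangle,
\end{equation}
or, equivalently,
\begin{equation}\label{av2}
\|\Delta x-\Delta R\|^2\leq\frac\beta{1-\beta}\left(\|\Delta x\|^2-\|\Delta R\|^2\right).
\end{equation}

We use the following standard facts, all of which are in \cite{BauCom17}. The firmly nonexpansive mappings are exactly the resolvents $J_B=(id+B)^{-1}$ of maximally monotone operators, and $J_{B^{-1}}=id-J_B$. A maximally monotone operator with bounded range has full domain. The sum of two maximally monotone operators is maximally monotone if the domain of one meets the interior of the domain of the other (the {\it sum rule}); if both are subdifferentials of proper lower semicontinuous convex functions, then so is this sum. The inverse of such a subdifferential is again one. The resolvents of subdifferentials are called {\it proximal mappings}, and they are exactly the nonexpansive gradients of convex functions.

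Let $\cF$ be the set of firmly nonexpansive self-mappings of $X$, with the topology of uniform convergence on bounded sets. It is completely metrizable. The subset $\cP$ of proximal mappings is closed, since by Rockafellar's theorem $U\in\cF$ is proximal if and only if $\{(Ux,x-Ux)\mid x\in X\}$ is cyclically monotone. Given $U\in\cF$, we put, for all $\gamma\in\R$,
$$T_\gamma:=id_X-2\gamma U.$$
For each $\alpha\in(0,1)$, the correspondence $U\mapsto T_\alpha$ is a homeomorphism from $\cF$ onto the set of $\alpha$-averaged mappings. It takes $\cP$ onto the set of gradient steps $id_X-2\alpha\nabla f$, with $f$ convex and $\nabla f$ nonexpansive.

The trivial factors are described by the following lemma.

\begin{lemma}\label{l-trivial}
Let $U\in\cF$, $\gamma\in[0,1/2)$ and $\gamma'\geq\gamma$. Then $T_\gamma$ is bijective and $T_{\gamma'}\circ T_\gamma^{-1}=id_X-2\beta U'$, where $U'\in\cF$ and
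$$1-2\beta=\frac{1-2\gamma'}{1-2\gamma}.$$
In particular, this mapping is nonexpansive if $\gamma+\gamma'\leq1$, and averaged if $\gamma+\gamma'<1$.
\end{lemma}

\begin{proof}
Since $2\gamma U$ is a strict contraction, $T_\gamma$ is bijective. We have $\langle\Delta T_\gamma,\Delta U\rangle\geq(1-2\gamma)\|\Delta U\|^2$, so $U':=(1-2\gamma)U\circ T_\gamma^{-1}$ is firmly nonexpansive. It remains to note that $T_{\gamma'}=T_\gamma-2(\gamma'-\gamma)U$ and $\beta=(\gamma'-\gamma)/(1-2\gamma)$.
\end{proof}

\begin{definition}
Let $U\in\cF$ and $C>0$. A mapping $W:X\to X$ is {\bf subordinate} to $U$ with constant $C$ if, for all pairs,
\begin{equation}\label{sub}
\|\Delta W\|^2+|\langle\Delta x,\Delta W\rangle|\leq C\langle\Delta x,\Delta U\rangle.
\end{equation}
We call $U$ {\bf rigid} if:
\begin{itemize}
\item[(R1)] every mapping subordinate to $U$ has the form $tU+c$, with $t\in\R$ and $c\in X$;
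\item[(R2)] there is a sequence $\rho_n\to\infty$ with $\sup_{\|x\|\leq\rho_n}\|x-Ux\|=o(\rho_n)$;
\item[(R3)] for every $k>0$ there is a pair with $\langle\Delta x,\Delta U\rangle>k\|\Delta U\|^2$.
\end{itemize}
\end{definition}

The essential condition is (R1); the other two serve to identify constants. On the real line no nonconstant $U$ satisfies (R1), since $\min(U,a)$ is subordinate to $U$ for every $a$. This is why we assume $\dim X\geq2$.

\begin{lemma}\label{l-sub}
Let $U\in\cF$ and $\alpha\in(0,1)$. Let $Y$ be a Hilbert space containing $X$ as a closed subspace and $P$ be the orthogonal projection onto $X$. Let $S$, $S':Y\to Y$ be nonexpansive, at least one of them being averaged, such that $S'\circ S=T_\alpha$ on $X$. Then $x\mapsto x-PSx$, as a self-mapping of $X$, is subordinate to $U$.
\end{lemma}

\begin{proof}
For $x\in X$ put $wx:=x-Sx$. Fix a pair in $X$ and put
$$q:=\langle\Delta x,\Delta U\rangle,\qquad E_1:=\|\Delta x\|^2-\|\Delta S\|^2,\qquad E_2:=\|\Delta S\|^2-\|\Delta T_\alpha\|^2.$$
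Then $\|\Delta U\|^2\leq q$, both $E_1$ and $E_2$ are nonnegative, and
$$E_1+E_2=4\alpha q-4\alpha^2\|\Delta U\|^2\leq4q.$$
If $S$ is $\beta$-averaged, \eqref{av2} gives $\|\Delta w\|^2\leq4\beta q/(1-\beta)$. If $S'$ is $\beta$-averaged, it gives the same bound for $\|\Delta S-\Delta T_\alpha\|^2=\|2\alpha\Delta U-\Delta w\|^2$. In both cases $\|\Delta w\|^2\leq8q/(1-\beta)$, and therefore
$$0\leq2\langle\Delta x,\Delta w\rangle=E_1+\|\Delta w\|^2\leq\frac{12q}{1-\beta}.$$
Since $\|P\Delta w\|\leq\|\Delta w\|$ and $\langle\Delta x,P\Delta w\rangle=\langle\Delta x,\Delta w\rangle$, the mapping $P\circ w$ satisfies \eqref{sub} with $C=14/(1-\beta)$.
\end{proof}

The next lemma is the triangle argument mentioned in the Introduction.

\begin{lemma}\label{l-triangle}
Let $U$, $W:X\to X$ be such that $\Delta W\in\R\Delta U$ for all pairs and the range of $U$ is not contained in a line. Then $W=tU+c$ for some $t\in\R$ and $c\in X$.
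\end{lemma}

\begin{proof}
We may write $W=G\circ U$, where $Gb-Ga=t_{ab}(b-a)$ for distinct $a$, $b$ in the range of $U$. If $a$, $b$, $v$ are not collinear, then
$$t_{ab}(b-a)+t_{bv}(v-b)=t_{av}(v-a)$$
forces $t_{ab}=t_{bv}=t_{av}$. Fix one such triangle, with ratio $t$. Then $G-t\,id$ takes a single value $c$ at its vertices. Any other point of the range forms a nondegenerate triangle with one of its sides, so $G-t\,id$ takes the value $c$ there as well.
\end{proof}

We now construct rigid mappings. Fix a countable dense set $D\subseteq X$ and let $(\ell_n)_{n\geq1}$ enumerate the lines through two distinct points of $D$.

\begin{proposition}\label{p-explicit}
Define, for all $v\in X$,
$$\vp(v):=\sum_{n=1}^\infty2^{-n}\left(\dist(v,\ell_n)-\dist(0,\ell_n)\right).$$
Let $B$ be a maximally monotone operator on $X$ with bounded range, let $\eps>0$ and put $U:=J_{B+\eps\partial\vp}$.

Then $U$ is rigid and $\|Ux-J_Bx\|\leq\eps$ for all $x\in X$.
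\end{proposition}

\begin{proof}
The function $\vp$ is convex and $1$-Lipschitz. Thus $B+\eps\partial\vp$ is maximally monotone, with full domain and bounded range. It follows that $U$ is surjective and that $M:=\sup_x\|x-Ux\|$ is finite, which gives (R2). For each $x$ there is a $g\in\eps\partial\vp(Ux)$ with $Ux=J_B(x-g)$, so $\|Ux-J_Bx\|\leq\eps$.

Let $a$, $b\in D$ be distinct, and write $b=a+Le$ with $L>0$ and $\|e\|=1$. Let $\ell=\ell_n$ be the line through them and put $r:=2^{-n}\eps$. Then $\psi:=\eps\vp-r\dist(\cdot,\ell)$ is convex and Lipschitz. For each $v\in\ell$, choose $x_v\in v+Bv+\partial\psi(v)$. Every $z\perp e$ with $\|z\|\leq r$ is a subgradient of $r\dist(\cdot,\ell)$ at $v$, so
\begin{equation}\label{leaf}
U(x_v+z)=v\qquad\text{for all }v\in\ell\text{ and all }z\perp e\text{ with }\|z\|\leq r.
\end{equation}

Fix $z\perp e$ with $\|z\|=r$. For $s>0$, take $y$ with $Uy=a+sz$. Monotonicity of $U$ at the pair $(y,x_a+z)$ gives
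$$\langle y-x_a,Uy-Ux_a\rangle\geq sr^2=\frac1s\|Uy-Ux_a\|^2>0,$$
and letting $s\to0$ proves (R3).

To prove (R1), let $W$ be subordinate to $U$ with constant $C$. By \eqref{sub}, $W=G\circ U$ for some $G:X\to X$, and
$$\|Gv-Gv'\|^2\leq C(\|v-v'\|+2M)\|v-v'\|,$$
so $G$ is continuous. Let $k\geq1$ and, for $0\leq j\leq k$, put $v_j:=a+(jL/k)e$ and $x_j:=x_{v_j}$. Applying \eqref{sub} to the two pairs $(x_j\pm z,x_{j-1})$, and using \eqref{leaf} and $z\perp e$, we get
$$|\langle x_j-x_{j-1}\pm z,Gv_j-Gv_{j-1}\rangle|\leq\frac{CL}k\langle x_j-x_{j-1},e\rangle.$$
Taking half the difference of the two inner products on the left yields
\begin{equation}\label{step}
|\langle z,Gv_j-Gv_{j-1}\rangle|\leq\frac{CL}k\langle x_j-x_{j-1},e\rangle.
\end{equation}
We sum over $j$ and obtain
$$|\langle z,Gb-Ga\rangle|\leq\frac{CL}k\langle x_b-x_a,e\rangle.$$
The points $x_a$ and $x_b$ do not depend on $k$, so $\langle z,Gb-Ga\rangle=0$. As $z$ was any vector of norm $r$ orthogonal to $e$, we have $Gb-Ga\in\R(b-a)$. By continuity this holds for all distinct $a$, $b\in X$, and Lemma~\ref{l-triangle} gives (R1).
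\end{proof}

\begin{theorem}\label{t-generic}
The rigid mappings form a dense $G_\delta$ subset of $\cF$, and the rigid proximal mappings form a dense $G_\delta$ subset of $\cP$.
\end{theorem}

\begin{proof}
We first prove density. Let $U_0\in\cF$ and $\rho$, $\eps>0$, and write $id_X-U_0=J_A$. Let $Q$ be a closed ball whose interior contains $J_Ax$ for all $\|x\|\leq\rho$, and let $N_Q$ be its normal cone operator. By the sum rule, $B:=(A+N_Q)^{-1}$ is maximally monotone, and its range lies in $Q$. For $\|x\|\leq\rho$ we have $J_{A+N_Q}x=J_Ax$, that is, $J_Bx=U_0x$. By Proposition~\ref{p-explicit}, $U:=J_{B+\eps\partial\vp}$ is rigid and $\|Ux-U_0x\|\leq\eps$ for $\|x\|\leq\rho$. If $U_0\in\cP$, then $A$, $B$ and $B+\eps\partial\vp$ are subdifferentials, so $U\in\cP$.

It remains to show that the rigid mappings form a $G_\delta$ set. Condition (R2) says that for each $k\geq1$ there is a $\rho>k$ with $\sup_{\|x\|\leq\rho}\|x-Ux\|<\rho/k$, so it defines a $G_\delta$ set. So does (R3). For $p=(x,y,a,b)\in X^4$, put
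$$\delta_p(U,W):=\langle\Delta W,a\rangle\langle\Delta U,b\rangle-\langle\Delta W,b\rangle\langle\Delta U,a\rangle.$$
For $p\in D^4$ and an integer $k\geq1$, let $\mathcal E_{p,k}$ be the set of those $U\in\cF$ for which there is a $W$, subordinate to $U$ with constant $k$, such that $W0=0$ and $\delta_p(U,W)\geq1/k$.

This set is closed. Indeed, let $U_n\to U$, where $U_n\in\mathcal E_{p,k}$ with witnesses $W_n$. The $W_n$ are $\sqrt k$-Lipschitz and vanish at $0$. By a diagonal argument, a subsequence converges weakly at every point of $D$, and hence at every point of $X$, to a mapping $W$. The norm is weakly lower semicontinuous, so $W$ is subordinate to $U$ with constant $k$, and clearly $\delta_p(U,W)\geq1/k$.

A mapping satisfying (R1) lies in no $\mathcal E_{p,k}$. Conversely, suppose that $U$ satisfies (R2) and lies in no $\mathcal E_{p,k}$, and let $W$ be subordinate to $U$. We may assume that $W0=0$. Then $\delta_p(U,W)\leq0$ for all $p\in D^4$. Exchanging $a$ and $b$ and using continuity, we get $\delta_p(U,W)=0$ for all $p\in X^4$. Thus $\Delta W$ and $\Delta U$ are always linearly dependent. Since $\Delta U=0$ implies $\Delta W=0$, we have $\Delta W\in\R\Delta U$. By (R2), the range of $U$ is not contained in a line, so Lemma~\ref{l-triangle} gives (R1). The rigid mappings are therefore those that satisfy (R2) and (R3) and avoid countably many closed sets.
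\end{proof}

Before turning to compositions, we record what rigidity means for sums. We call $U$ {\it acyclic} if, whenever $U=\partial g+A$ with $g$ proper, lower semicontinuous and convex and $A$ monotone, the function $g$ is affine.

\begin{corollary}\label{c-sums}
Let $U$ be rigid.
\begin{enumerate}[(i)]
\item If $W$ is cocoercive and $U-W$ is monotone, then $W=tU+c$ with $t\in[0,1]$ and $c\in X$.
\item If $U=\nabla f$ and $f$ is the sum of two continuous convex functions, then each of them is the sum of a multiple of $f$ and an affine function.
\item If $U\notin\cP$, then $U$ is acyclic.
\end{enumerate}
In particular, the acyclic mappings contain a dense $G_\delta$ subset of $\cF$.
\end{corollary}

\begin{proof}
In (i) we have $\beta\|\Delta W\|^2\leq\langle\Delta x,\Delta W\rangle\leq\langle\Delta x,\Delta U\rangle$ for some $\beta>0$. So $W$ is subordinate to $U$, and the same inequalities give $t\in[0,1]$.

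Suppose that $U=\partial g+A$ as above. Both summands are then everywhere defined and single-valued, so $g$ is continuous and G\^ateaux differentiable. Moreover $id_X-\nabla g=(id_X-U)+A$ is monotone, so $\frac12\|\cdot\|^2-g$ is convex. By the Baillon--Haddad theorem in the form \cite[Theorem 18.15]{BauCom17}, this implies that $\nabla g$ is cocoercive. Hence $\nabla g=tU+c$ by (i). This proves (ii). It also proves (iii), since $t>0$ would give $U\in\cP$.

Finally, the closed set $\cP$ is nowhere dense in $\cF$: if $U\in\cP$ and $L\in\cF$ is linear and not symmetric, then $(1-s)U+sL$ is not a gradient for any $s\in(0,1]$.
\end{proof}

We can now list the factorizations. By Lemma~\ref{l-trivial}, every sequence $(\gamma_k,c_k)$ allowed by the following theorem does occur with nonexpansive factors.

\begin{theorem}\label{t-factor}
Let $U$ be rigid and $\alpha\in(0,1)$. Let $R_1,\ldots,R_m:X\to X$ be nonexpansive mappings, all but at most one of them averaged, with $R_m\circ\ldots\circ R_1=T_\alpha$.

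Then there are $0=\gamma_0\leq\gamma_1\leq\ldots\leq\gamma_m=\alpha$ and $c_0,\ldots,c_m\in X$, with $c_0=c_m=0$, such that for all $k$,
$$R_k\circ\ldots\circ R_1=T_{\gamma_k}+c_k.$$
If $\gamma_{k-1}<\gamma_k$, then $\gamma_{k-1}+\gamma_k\leq1$ and $R_kx=T_{\gamma_k}T_{\gamma_{k-1}}^{-1}(x-c_{k-1})+c_k$ for all $x\in X$. If $\gamma_{k-1}=\gamma_k$, then $R_k$ is a translation on the range of $R_{k-1}\circ\ldots\circ R_1$.
\end{theorem}

\begin{proof}
For $0<k<m$, one of $R_k\circ\ldots\circ R_1$ and $R_m\circ\ldots\circ R_{k+1}$ is averaged. Lemma~\ref{l-sub} and (R1) give the displayed formula with some $\gamma_k\in\R$. Since $R_k$ is nonexpansive, we have for all pairs that
$$0\leq\|\Delta T_{\gamma_{k-1}}\|^2-\|\Delta T_{\gamma_k}\|^2=4(\gamma_k-\gamma_{k-1})\left(\langle\Delta x,\Delta U\rangle-(\gamma_{k-1}+\gamma_k)\|\Delta U\|^2\right).$$
By (R3), the last factor is positive for some pair, so $\gamma_k\geq\gamma_{k-1}$. Suppose that this inequality is strict, and let $e$ be a unit vector. Along the pairs $(\rho_ne,0)$, both $\langle\Delta x,\Delta U\rangle$ and $\|\Delta U\|^2$ equal $\rho_n^2(1+o(1))$ by (R2), so $\gamma_{k-1}+\gamma_k\leq1$. Hence $\gamma_{k-1}<1/2$ and $T_{\gamma_{k-1}}$ is bijective. The descriptions of $R_k$ follow.
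\end{proof}

For the dense family of Proposition~\ref{p-explicit}, `averaged' may be weakened here to `strongly nonexpansive' in the sense of \cite{BruRei77}, a class which is also closed under composition. To see this, take $Y=X$ in the proof of Lemma~\ref{l-sub}, with $S$ or $S'$ strongly nonexpansive. Along any sequence of pairs with $\Delta U\to0$, the vectors $\Delta x$ are bounded and $E_1$, $E_2\to0$, so $\Delta w\to0$. Thus $w=G\circ U$ with $G$ continuous. Subtracting the relations $0\leq2\langle\Delta x,\Delta w\rangle-\|\Delta w\|^2\leq4q$ for the pairs $(x_j\pm z,x_{j-1})$ gives \eqref{step} with $C=1$, and the rest is unchanged.

\begin{corollary}\label{c-roots}
Let $U$ be rigid, $\alpha\in(0,1)$ and $m\geq2$. Then there is no averaged $F:X\to X$ with $F^m=T_\alpha$.
\end{corollary}

\begin{proof}
Suppose that there is one. By Theorem~\ref{t-factor}, $F=id_X-tU+c$ with $t\in[0,2)$, and $t\neq0$ because $U$ is not constant. The mapping $F^2=id_X-tU-tU\circ F+2c$ has the same form, so $U\circ F=\mu U+a$ for some $\mu\in\R$ and $a\in X$. Let $e$ be a unit vector. Evaluating at $\rho_ne/2$ and using (R2), we find that $\mu=1-t$.

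Put $V:=id_X-U$, $b:=c-a$ and $v:=a/t$. Then $V\circ F=V+b$, and $UF^jx\to v$ for every $x$ as $j\to\infty$. Firm nonexpansiveness of $U$ at the pair $(F^jx,y)$ reads
$$\langle Vx+jb-Vy,UF^jx-Uy\rangle\geq0.$$
Dividing by $j$ and passing to the limit, we get $\langle b,v-Uy\rangle\geq0$ for all $y$, so $b=0$ by (R2). Passing to the limit again, we get $\langle Vy-Vx,Uy-v\rangle\geq0$ for all $x$ and $y$.

Let $Wx$ be the projection of $Ux-v$ onto the closed unit ball, so that $Wx=\theta(x)(Ux-v)$ with $\theta(x)\in(0,1]$. Then $\|\Delta W\|\leq\|\Delta U\|$, and
$$\langle\Delta V,\Delta W\rangle=\theta(x)\langle Vx-Vy,Ux-v\rangle+\theta(y)\langle Vy-Vx,Uy-v\rangle$$
lies between $0$ and $\langle\Delta V,\Delta U\rangle$. As $\Delta x=\Delta V+\Delta U$, the mapping $W$ is subordinate to $U$ with constant $2$. Since $W$ is bounded and $U$ is not, (R1) shows that $W$ is constant. But $W(\pm\rho_ne)\to\pm e$ by (R2), a contradiction.
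\end{proof}

We next let the factors use additional variables. If there are finitely many of these, and fewer than $\dim X$, they do not improve the constants at all.

\begin{theorem}\label{t-dim}
Let $U$ be rigid, $N$ be an integer with $0\leq N<\dim X$ and $\alpha,\alpha_1,\ldots,\alpha_m\in(0,1)$. The following are equivalent:
\begin{enumerate}[(a)]
\item there are $\alpha_k$-averaged self-mappings $R_k$ of $X\oplus\R^N$ with $R_m\circ\ldots\circ R_1=T_\alpha$ on $X$;
\item either $\max_k\alpha_k\geq\alpha$, or $\alpha<1/2$ and $\prod_{k=1}^m(1-2\alpha_k)\leq1-2\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (b). It is enough to find the factors on $X$, since we may extend them by the identity of $\R^N$. If some $\alpha_k\geq\alpha$, take $R_k:=T_\alpha$ and let the other factors be the identity. Otherwise define $\gamma_0,\ldots,\gamma_m$ by
$$1-2\gamma_k=\max\Big(1-2\alpha,\prod_{j=1}^k(1-2\alpha_j)\Big).$$
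Then $\gamma_0=0$, $\gamma_m=\alpha$, and $R_k:=T_{\gamma_k}\circ T_{\gamma_{k-1}}^{-1}$ is $\alpha_k$-averaged by Lemma~\ref{l-trivial}.

Assume (a), and put $S_0:=id$ and $S_k:=R_k\circ\ldots\circ R_1$. By Lemma~\ref{l-sub} and (R1), we have for $x\in X$ that
$$S_kx=(T_{\gamma_k}x+c_k,\ b_k(x)),$$
where $\gamma_k\in\R$, $c_k\in X$ and $b_k:X\to\R^N$ is continuous. Put $s_k:=1-2\gamma_k$, so that $s_0=1$ and $s_m=1-2\alpha$.

Fix $k\geq1$ and a subspace of $X$ of dimension $N+1$. By the Borsuk--Ulam theorem, for each $n$ this subspace contains a unit vector $e_n$ with $b_{k-1}(\rho_ne_n)=b_{k-1}(-\rho_ne_n)$. For the pair $(\rho_ne_n,-\rho_ne_n)$, condition (R2) gives
$$\frac{\Delta S_{k-1}}{2\rho_n}=(s_{k-1}e_n+o(1),\ 0),\qquad\frac{\Delta S_{k-1}-\Delta S_k}{2\rho_n}=((s_{k-1}-s_k)e_n+o(1),\ z_n),$$
with some $z_n\in\R^N$. By \eqref{av1}, applied to $R_k$,
$$\|\Delta S_{k-1}-\Delta S_k\|^2\leq2\alpha_k\langle\Delta S_{k-1},\Delta S_{k-1}-\Delta S_k\rangle.$$
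The vector $z_n$ contributes only to the left-hand side. Discarding it and letting $n\to\infty$, we obtain
$$(s_{k-1}-s_k)^2\leq2\alpha_ks_{k-1}(s_{k-1}-s_k).$$
Hence $s_k=\lambda_ks_{k-1}$ for some $\lambda_k\in[1-2\alpha_k,1]$; if $s_{k-1}=0$, then $s_k=0$ and we take $\lambda_k:=1$. Consequently
$$1-2\alpha=\lambda_1\cdots\lambda_m.$$
Suppose that $\alpha_k<\alpha$ for all $k$. If $\alpha\geq1/2$, then some $\lambda_k$ is at most $0$, and we get $2\alpha-1\leq|\lambda_k|\leq2\alpha_k-1$, which is false. Thus $\alpha<1/2$. Then $\lambda_k\geq1-2\alpha_k>0$ for all $k$, and (b) follows.
\end{proof}

For an explicit example, take $X=\R^d$, $\alpha>1/2$ and $B=0$ in Proposition~\ref{p-explicit}. The resulting gradient step $T_\alpha$ is everywhere within $2\eps$ of $(1-2\alpha)id_X$. For even $d$, the latter is a power of a firmly nonexpansive linear mapping of $\R^d$, whereas $T_\alpha$ has no factorization with smaller constants even in $\R^{2d-1}$.

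To see that the bound on $N$ cannot be relaxed, we follow Alexander's motion \cite{Ale85} in finitely many steps, along a spiral instead of a semicircle.

\begin{proposition}\label{p-double}
Every averaged $R:X\to X$ is the restriction to $X$ of a composition of firmly nonexpansive self-mappings of $X\oplus X$.
\end{proposition}

\begin{proof}
Since $\cos^m(\pi/m)\to1$, there is an $m\geq3$ such that $R$ is $\alpha$-averaged, where $2\alpha-1=\cos^mh$ and $h:=\pi/m$. Write $R=V+(1-2\alpha)U$ with $U\in\cF$ and $V:=id_X-U$. Identify $X\oplus X$ with $X+iX$, so that $\langle\zeta a,\zeta'b\rangle=\operatorname{Re}(\zeta\overline{\zeta'})\langle a,b\rangle$ for $a$, $b\in X$ and complex $\zeta$, $\zeta'$. Put $\lambda:=e^{ih}\cos h$ and $S_k:=V+\lambda^kU$. Then $S_0=id_X$ and $S_m=R$. For $1\leq k\leq m$, the number
$$\lambda^{k-1}-\lambda^k=-ie^{ikh}\sin h\cos^{k-1}h$$
is orthogonal to $\lambda^k$ and has nonnegative real part. Therefore
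$$\langle\Delta S_{k-1}-\Delta S_k,\Delta S_k\rangle=\operatorname{Re}(\lambda^{k-1}-\lambda^k)\langle\Delta U,\Delta V\rangle\geq0.$$
So $\{(S_kx,S_{k-1}x-S_kx)\mid x\in X\}$ is monotone, and the resolvent of any maximally monotone extension of it sends $S_{k-1}x$ to $S_kx$ for all $x\in X$.
\end{proof}

Theorems~\ref{t-generic}, \ref{t-factor} and~\ref{t-dim}, Corollary~\ref{c-roots} and Proposition~\ref{p-double} now give the answer to our question.

\begin{theorem}\label{t-main}
Let $X$ be a separable Hilbert space with $\dim X\geq2$. In each of the spaces $\cF$ and $\cP$ there is a dense $G_\delta$ set of mappings $U$ such that, for every $\alpha\in(0,1)$, the $\alpha$-averaged mapping $R:=id_X-2\alpha U$ has the following properties.
\begin{enumerate}[(i)]
\item If $R=R_m\circ\ldots\circ R_1$ with averaged $R_k:X\to X$, then $R_k\circ\ldots\circ R_1=(1-t_k)id_X+t_kR+c_k$ for some $0\leq t_1\leq\ldots\leq t_m=1$ and $c_k\in X$. If $m\geq2$, the factors are not all equal.
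\item If $\alpha\geq1/2$, $0<\beta<\alpha$ and $0\leq N<\dim X$, then $R$ is not the restriction of any finite composition of $\beta$-averaged self-mappings of $X\oplus\R^N$.
\item If $X=\R^d$ and $1/2\leq\beta<\alpha$, then the least $n$ for which $R$ is the restriction of a finite composition of $\beta$-averaged self-mappings of $\R^n$ is $2d$.
\end{enumerate}
\end{theorem}

\end{document}
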